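# A Short Proof of the Stability of Contractive Open Multi-Agent Systems, with the Optimal Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Open Multi-Agent Systems (OMAS), that is, networks whose membership changes while they run. Franceschelli and Frasca proved that a contractive OMAS is stable within an explicit radius, provided that the drift of its equilibria and the errors of its arriving agents are bounded and its population does not shrink too fast. We prove their theorem, with the same hypotheses and radius, by taking norms in a single identity. Under these hypotheses the identity also yields the smallest radius valid for the whole class, and we construct a system that attains it. As an application, we reduce the stability radius that they obtained for Open Proportional Dynamic Consensus.

## I. Introduction

A multi-agent system is called *open* when agents enter and exit during its operation, as happens in power grids, vehicle fleets and social networks. The state of such a system changes dimension and need not settle at an equilibrium. One asks instead whether it stays near the equilibrium that the current agents would reach if the network were frozen.

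Franceschelli and Frasca [1] answered this question for contractive dynamics. Let $\gamma$ be the contraction factor, and let $B$ and $H$ be normalized bounds on the drift of the equilibrium and on the errors of arriving agents. Suppose that each step multiplies the population by at least $\beta^2$, where $\beta>\gamma$. Their main result [1, Theorem 3.9] establishes stability with radius
$$R=\frac{B+H}{1-\theta},\qquad \theta=\frac{\gamma}{\beta}.$$

Their proof splits the squared error between remaining and arriving agents, separates the two parts by subadditivity of the square root, and splits the first part again by a triangle inequality. After normalization it reaches a scalar recursion, from which the conclusion is asserted. Deplano, Bastianello, Franceschelli and Johansson [2, Theorem 1] follow the same route for operators with sets of fixed points, and complete it by unrolling the recursion and summing a geometric series. These are the simplest proofs we know. A recent extension to push-pull optimization uses a vector recursion [3], and the field is surveyed in [4].

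Our first contribution is a more direct proof. We write the new error as an exact sum of three vectors, one for each of $\gamma$, $B$ and $H$. Taking norms shows that every normalized ball of radius larger than $R$ is invariant, which is the theorem. The sums of squares, the square-root inequality and the solution of the recursion all disappear. The earlier proofs were already elementary, so the saving lies in the number of steps.

Our second contribution is the best radius under the same hypotheses:
$$R_*=\frac{\theta B+\sqrt{B^2+(1-\theta^2)H^2}}{1-\theta^2}\le R .$$
To our knowledge, this value and its optimality are new.

Several ingredients come from earlier work. The three sources of error are those identified in [1]. Padding vectors with zeros appears in the proof of [1, Proposition 3.5], and a fixed superset of agents is used in [5]. Invariant balls are a classical tool, which Hendrickx and Rabbat [6] applied to gradient descent in open systems. In fixed dimension, tracking bounds for time-varying contractions are well known; see, e.g., [7].

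*Structure of the paper:* Section II recalls the model. Section III gives the definitions, the short proof (Section III-D) and the optimal radius (Section III-E). Section IV treats dynamic consensus, Section V compares the radii numerically, and Section VI concludes.

## II. Open dynamical systems

We use the model of [1]. At each time $k\in\mathbb Z_{\ge0}$ we are given a graph $G_k=(V_k,E_k)$ and an input $u_k\in\mathbb R^{V_k}$. The set of agents $V_k\subset\mathbb Z$ is finite, with $n_k=|V_k|>0$. The state is $x_k\in\mathbb R^{V_k}$, and $x_k^v$ is its component at agent $v$.

The set $V_{k+1}$ is the disjoint union of

- the *remaining* agents $R_k=V_k\cap V_{k+1}$, and
- the *arriving* agents $A_k=V_{k+1}\setminus V_k$.

Departing agents are dropped, arriving agents are initialized by a given rule, and remaining agents obey $x^v_{k+1}=f^v(x_k,V_k,E_k,u_k)$. Let $F_k:\mathbb R^{V_k}\to\mathbb R^{V_k}$ be the map with components $F_k^v(x)=f^v(x,V_k,E_k,u_k)$. It is the update of the network frozen at time $k$, and
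$$x^v_{k+1}=F^v_k(x_k)\qquad\text{for all } v\in R_k. \tag{1}$$

The following example from [1] is needed only in Sections IV and V.

**Dynamics 1 (Open Proportional Dynamic Consensus, OPDC).** Fix $\eta>0$ and $\alpha\in(0,1/2)$, and let $L_k$ be the Laplacian of $G_k$. Remaining agents follow (1) with
$$F_k(x)=\big((1-\alpha)I-\eta L_k\big)x+\alpha u_k,$$
and each $v\in A_k$ starts at $x^v_{k+1}=u^v_{k+1}$.

**Assumption 2.1 (Graphs for the OPDC).** Every $G_k$ is undirected, with degrees at most $1/(2\eta)$, and there is $\beta>0$ such that $n_{k+1}\ge\beta^2n_k$ for all $k$.

## III. Stability of open multi-agent systems

Sections III-A to III-C only restate definitions from [1]. Throughout, $\|\cdot\|$ is the Euclidean norm.

### A. Points of interest and their stability

**Definition 3.1 (Trajectory of points of interest).** If each $F_k$ has exactly one fixed point $x^e_k$, then $\{x^e_k\}$ is the *trajectory of points of interest* (TPI).

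We write $z_k=x_k-x^e_k$ for the error.

**Definition 3.2 (Open stability).** The TPI is *open stable with radius* $R\ge0$ if to each $\varepsilon>R$ there corresponds $\delta>0$ such that
$$\|z_0\|<\delta\sqrt{n_0}\quad\Longrightarrow\quad \|z_k\|<\varepsilon\sqrt{n_k}\ \text{ for all }k\ge0 .$$

### B. Contractive OMAS

**Definition 3.3 (Contractivity).** An OMAS is *contractive* with parameter $\gamma\in[0,1)$ if $\|F_k(x)-F_k(y)\|\le\gamma\|x-y\|$ for all $k$ and all $x,y\in\mathbb R^{V_k}$.

Such a system has a TPI, by Banach's fixed point theorem.

### C. Open distance function

We extend every vector by zero to all labels in $\mathbb Z$. The *open distance* of [1] between $x\in\mathbb R^V$ and $y\in\mathbb R^W$ is then, term by term, just $\|x-y\|$. For $S\subset\mathbb Z$, let $[y]_S$ be the vector equal to $y$ on $S$ and to zero elsewhere. Clearly $\|[y]_S\|\le\|y\|$.

**Definition 3.4 (Bounded variation and bounded join process).** The TPI has *bounded variation* with constant $B\ge0$ if $\|x^e_{k+1}-x^e_k\|\le B\sqrt{n_{k+1}}$ for all $k$. The join process is *bounded* with constant $H\ge0$ if $\|[z_{k+1}]_{A_k}\|\le H\sqrt{n_{k+1}}$ for all $k$.

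### D. Stability: sufficient conditions

**Theorem 3.5 (Stability of OMAS; Theorem 3.9 of [1]).** *Suppose that*

1. *the OMAS is contractive with parameter $\gamma\in[0,1)$;*
2. *the TPI has bounded variation with constant $B$;*
3. *the join process is bounded with constant $H$;*
4. *$n_{k+1}\ge\beta^2n_k$ for all $k$, where $\beta>\gamma$.*

*Put $\theta=\gamma/\beta$. Then the TPI is open stable with radius $R=(B+H)/(1-\theta)$, and one may take $\delta=\varepsilon$.*

*Proof.* By (1) and $F_k(x^e_k)=x^e_k$,
$$z_{k+1}=\big[F_k(x_k)-F_k(x^e_k)\big]_{R_k}+\big[x^e_k-x^e_{k+1}\big]_{R_k}+\big[z_{k+1}\big]_{A_k}. \tag{2}$$
Let $\varepsilon>R$, that is, $\theta\varepsilon+B+H<\varepsilon$. If $\|z_k\|<\varepsilon\sqrt{n_k}$, apply hypotheses 1, 2 and 3 to the respective terms of (2), and then hypothesis 4:
$$\|z_{k+1}\|\le\gamma\varepsilon\sqrt{n_k}+(B+H)\sqrt{n_{k+1}}\le(\theta\varepsilon+B+H)\sqrt{n_{k+1}}<\varepsilon\sqrt{n_{k+1}} .$$
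The claim follows by induction on $k$. ∎

The proof uses no Euclidean structure. It holds unchanged for any $p$-norm, if $\sqrt{n_k}$ is replaced by $n_k^{1/p}$ throughout and hypothesis 4 is read as $n_{k+1}^{1/p}\ge\beta n_k^{1/p}$.

### E. The optimal stability radius

In the Euclidean norm, the last term of (2) is orthogonal to the other two. Exploiting this gives the exact worst case. Write $r_k=\|z_k\|/\sqrt{n_k}$, and for $t\in[0,1)$ and $r\ge0$ set
$$g_t(r)=\sqrt{(tr+B)^2+H^2},\qquad \rho(t)=\frac{tB+\sqrt{B^2+(1-t^2)H^2}}{1-t^2}.$$
The value $g_t(r)$ is nondecreasing in $t$ and in $r$. It is $t$-Lipschitz in $r$, being the length of the plane vector $(tr+B,H)$. Solving a quadratic equation shows that $g_t(\rho(t))=\rho(t)$.

**Theorem 3.6 (Optimal radius).** *Let $\gamma\in[0,1)$, $\beta>\gamma$ and $B,H\ge0$. Put $\theta=\gamma/\beta$ and $R_*=\rho(\theta)$.*

*(a) Under hypotheses 1–4 of Theorem 3.5,*
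$$r_k\le R_*+\theta^k\max\{r_0-R_*,0\}\qquad\text{for all }k\ge0.$$
*In particular, the TPI is open stable with radius $R_*$.*

*(b) There is an OMAS that, for every initial state, satisfies hypotheses 1–4 and has $\limsup_k r_k=R_*$. Its TPI is not open stable with any radius smaller than $R_*$.*

*Proof.* (a) The sum of the first two terms of (2) has norm at most $(\theta r_k+B)\sqrt{n_{k+1}}$. The third term is orthogonal to this sum and has norm at most $H\sqrt{n_{k+1}}$. Hence
$$r_{k+1}\le g_\theta(r_k)\le R_*+\theta\max\{r_k-R_*,0\},$$
and induction gives the bound. It implies $r_k\le\max\{r_0,R_*\}$, so $\delta=\varepsilon$ works for every $\varepsilon>R_*$.

(b) We proceed in three steps.

**Step 1: The population.** Divide time into consecutive blocks $m=1,2,\dots$, where block $m$ has $m+1$ instants. Within each block let $n_{k+1}=\lceil\beta^2n_k\rceil$. At the first instant $s$ of block $m$, choose the integer $n_s$ so large that
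$$n_s\min\{1,\beta^{2m}\}\ge m+1\qquad\text{and, if } s>0,\qquad n_s\ge\beta^2n_{s-1}.$$
Then hypothesis 4 holds at all times, and $n_k\ge m+1\ge2$ throughout block $m$. Each of the $m$ steps inside this block therefore satisfies
$$n_{k+1}/n_k\le\beta^2+1/m. \tag{3}$$

**Step 2: The dynamics.** Let $V_k$ consist of agent $0$ and $n_k-1$ labels never used before, so that $R_k=\{0\}$. Let $G_k$ be complete, and let $w$ be the unit coordinate vector of agent $0$. Define
$$u_k=-B\Big(\sum_{j=1}^k\sqrt{n_j}\Big)w,\qquad F_k(x)=u_k+\gamma\|x-u_k\|\,w .$$
Initialize each of the $n_{k+1}-1$ agents in $A_k$ at $H\sqrt{n_{k+1}/(n_{k+1}-1)}$.

The map $F_k$ is $\gamma$-Lipschitz and fixes $u_k$. Thus hypothesis 1 holds, $x^e_k=u_k$, and hypotheses 2 and 3 hold with equality. The error of agent $0$ is $z^0_{k+1}=\gamma\|z_k\|+B\sqrt{n_{k+1}}$, so
$$r_{k+1}=g_{\theta_k}(r_k),\qquad \theta_k=\gamma\sqrt{n_k/n_{k+1}}\le\theta. \tag{4}$$

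**Step 3: The limit.** Put $t_m=\gamma/\sqrt{\beta^2+1/m}\le\theta$. By (3), $\theta_k\ge t_m$ at every step inside block $m$. By (4) and monotonicity, the value of $r_k$ at the last instant of the block is at least the $m$-th iterate of $g_{t_m}$ started at $0$. Since $g_{t_m}$ is $\theta$-Lipschitz and fixes $\rho(t_m)$, this iterate is at least
$$(1-\theta^m)\,\rho(t_m).$$
As $m\to\infty$, this bound tends to $\rho(\theta)=R_*$. Together with (a), we obtain $\limsup_k r_k=R_*$. This holds even when $z_0=0$, so no $\delta$ can serve in Definition 3.2 for any $\varepsilon<R_*$. ∎

Since $R_*=g_\theta(R_*)\le\theta R_*+B+H$, we have $R_*\le R$. The inequality is strict exactly when $H>0$ and $\gamma+B>0$. The orthogonality used above is present in the first line of the proofs in [1] and [2], but both give it up in the second line.

The example also shows why contractivity must be applied on all of $V_k$ before restricting to $R_k$. Display (9) of [1] passes through the bound $\|[x_{k+1}-x^e_k]_{R_k}\|\le\gamma\|[z_k]_{R_k}\|$. In our example this bound fails for $k\ge1$ whenever $\gamma,H>0$, because departing agents pass their error to agent $0$. The weaker bound $\gamma\|z_k\|$ is correct, and it is all that [1] uses afterwards.

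## IV. Application: Open Proportional Dynamic Consensus

Let $\bar u_k\in\mathbb R^{V_k}$ be the constant vector whose entries equal the average of $u_k$, and let $\hat u_k=u_k-\bar u_k$. Let $\lambda\ge0$ be a common lower bound on the algebraic connectivities, so that $y^\top L_ky\ge\lambda\|y\|^2$ whenever $y\in\mathbb R^{V_k}$ has zero sum. Put $c=(1+\eta\lambda/\alpha)^{-1}$.

**Theorem 4.1 (Stability of the OPDC).** *Let Assumption 2.1 hold with $\beta>1-\alpha$. Suppose that, for all $k$,*
$$\|\hat u_k\|_\infty\le\Pi,\qquad \|\bar u_{k+1}-\bar u_k\|\le U\sqrt{n_{k+1}} .$$
*Then the TPI of the OPDC is open stable with the radius $R_*$ corresponding to*
$$\gamma=1-\alpha,\qquad B=c\,(1+1/\beta)\,\Pi+U,\qquad H=\Pi .$$

*Proof.* We verify the hypotheses of Theorem 3.5 and then apply Theorem 3.6(a). Hypothesis 4 is assumed.

**Step 1: Contractivity.** The matrix $\eta L_k$ is symmetric, and Gershgorin's theorem places its eigenvalues in $[0,1]$. Those of $(1-\alpha)I-\eta L_k$ thus lie in $[-\alpha,1-\alpha]$. Since $\alpha<1/2$, this matrix has norm at most $1-\alpha$.

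**Step 2: Variation of the TPI.** We have $x^e_k=M_ku_k$, where $M_k=(I+\frac\eta\alpha L_k)^{-1}$. The matrix $M_k$ is symmetric with eigenvalues in $(0,1]$. It fixes constant vectors and has norm at most $c$ on vectors of zero sum. Therefore
$$\|x^e_k-\bar u_k\|=\|M_k\hat u_k\|\le c\,\Pi\sqrt{n_k}.$$
Passing through $\bar u_{k+1}$ and $\bar u_k$, we get
$$\|x^e_{k+1}-x^e_k\|\le (c\,\Pi+U)\sqrt{n_{k+1}}+c\,\Pi\sqrt{n_k}\le B\sqrt{n_{k+1}} .$$

**Step 3: The join process.** On $A_k$, the error $z_{k+1}$ agrees with $u_{k+1}-x^e_{k+1}=(I-M_{k+1})\hat u_{k+1}$. Since $\|I-M_{k+1}\|\le1$, this vector has norm at most $\Pi\sqrt{n_{k+1}}$. ∎

Under the same assumptions, [1, Theorem 4.1] gives the radius $\big(B+(1+c)\Pi\big)/(1-\theta)$, which is at least $R_*$. That theorem is therefore recovered as well. We do not claim that $R_*$ is optimal for the OPDC itself.

## V. Numerical examples

When $B=0$, the two radii are $R=H/(1-\theta)$ and $R_*=H/\sqrt{1-\theta^2}$. For $\theta=0.99$ they equal $100H$ and about $7.09H$. For $H>0$, their ratio is unbounded as $\theta\to1$.

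For the OPDC, take the parameters reported in [1, Section V]: $\alpha=0.1$, $\eta=0.01$, $\lambda=0.9037$, $\beta=0.9975$, $\Pi=0.5139$ and $U=0.0001785$. They give $c\approx0.917$, $\theta\approx0.902$ and $B\approx0.944$. The formula of [1, Theorem 4.1] then evaluates to about $19.7$ (the value printed in [1] is $17.375$). Theorem 4.1 gives about $9.8$.

## VI. Conclusions

The stability theorem for contractive OMAS follows from the identity (2), the triangle inequality and an induction. Using the orthogonality in (2) lowers the radius to $R_*$, which cannot be improved from the constants $\gamma$, $\beta$, $B$ and $H$ alone. Our extremal system replaces all agents but one at every step. It would be of interest to determine the best radius for specific protocols, such as the OPDC, when turnover is limited.
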